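# Quadratic convergence of a Levenberg–Marquardt method for conic complementarity systems with degenerate and nonisolated solutions under a rank error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Strasdat proved that a constrained Levenberg–Marquardt method for the Fischer–Burmeister reformulation of a complementarity system converges locally with R-order 4/3 under an Index Error Bound Condition, even at degenerate and nonisolated solutions. We obtain Q-quadratic convergence, and we pass from the nonnegative orthant to finite products of orthants, second-order cones, and positive semidefinite cones. The data are assumed to have locally Lipschitz continuous derivatives. The only regularity assumption is a Rank Error Bound Condition, which for the orthant is equivalent to the Index Error Bound Condition. Each iteration still solves one convex subproblem, but the regularization parameter is now computed from a spectral gap. We also show that the assumption characterizes the uniform existence of certain Newton-type steps. Finally, an example with 2×2 matrices shows that regularizing with a power $\gamma\in(0,4)$ of the residual does not give a uniform superlinear estimate for one step.

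*2020 Mathematics Subject Classification.* 65K05, 49M15, 90C33, 90C22.

*Key words and phrases.* Conic complementarity system, degenerate solution, nonisolated solution, error bound, Fischer–Burmeister function, Levenberg–Marquardt method, quadratic convergence.

## 1. Introduction

We study the local convergence of methods for a constrained equation

$$t(z)=0\quad\text{subject to}\quad z\in\Omega \tag{1.1}$$

when the quality of a step depends on a gap between the small and the large members of a finite list of quantities. The application we have in mind is the conic complementarity system

$$F(x)=0,\quad a(x)\in K,\quad b(x)\in K,\quad \langle a(x),b(x)\rangle=0. \tag{1.2}$$

Here $K:=V\cap\mathbb S^p_+$, where $V$ is a linear subspace of the real symmetric $p\times p$ matrices $\mathbb S^p$ that contains the identity $I$ and is closed under squaring.

Diagonal matrices give the orthant, and $V=\mathbb S^p$ gives the semidefinite cone. A second-order cone is obtained from the matrices $h_0I+\sum_ih_iE_i$, where the $E_i$ are traceless, anticommuting symmetric involutions. These matrices have the eigenvalues $h_0\pm(\sum_{i\ge1} h_i^2)^{1/2}$ and need not be formed in computations. Block diagonal matrices give products of such cones.

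For $w=(u,v)\in V\times V$, the Fischer–Burmeister (FB) function is

$$\varphi(w):=u+v-c(w),\qquad c(w):=(u^2+v^2)^{1/2}.$$

It vanishes exactly if $w$ is *complementary*, that is, if $u,v\in K$ and $uv=0$; see [17]. With slack variables, (1.2) becomes

$$T(z):=\begin{pmatrix}H(z)\\ \varphi(u,v)\end{pmatrix}=0,\qquad z=(x,u,v)\in\Omega:=\mathbb R^n\times K\times K, \tag{1.3}$$

where $H(z)=(F(x),a(x)-u,b(x)-v)$. We will not use this particular form. Throughout, $H$ is any mapping from $\mathbb R^n\times V\times V$ into a Euclidean space that has a locally Lipschitz continuous derivative. A solution is *degenerate* if $u+v$ is singular.

For the orthant, the minimum function gives a piecewise smooth reformulation. The LP-Newton method and a constrained Levenberg–Marquardt (LM) method then converge quadratically under error bounds for the pieces [6, 7, 10]. For the FB function, order 3/2 was obtained in [3] for Karush–Kuhn–Tucker (KKT) systems with an isolated primal solution. The work closest to ours is that of Fischer and Strasdat [11], who allow any kind of nonisolatedness. Their Theorem 5.1 gives R-order 4/3 for the orthant under the Index Error Bound Condition, with the regularization parameter $\|T(z)\|^{4/3}$.

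For nonpolyhedral cones, the results known to us need assumptions of another kind. Feng, Ding, and Li [9] combine a correction step with conditions that yield a nonsingular element of the generalized Jacobian. The stratified Gauss–Newton method of Bao, Ding, Feng, and Li [2] converges quadratically under second-order sufficiency and the strict Robinson constraint qualification, which isolate the KKT point. Hu, Tian, Pan, and Wen [12] admit nonisolated solutions, but use local smoothness of the equation or projections onto a manifold on which it is smooth. The smoothing LM method in [14] assumes a Lipschitz continuous Jacobian in addition to an error bound.

Our main result, Theorem 5.1, states that a constrained LM method for (1.3) converges locally Q-quadratically under a Rank Error Bound Condition. It requires no strict complementarity, isolatedness, monotonicity, or knowledge of ranks at the solution. For the orthant, its assumption is equivalent to that of [11].

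The analysis in [11] uses that the scalar FB function lies below its linearizations. We replace this by an inequality that controls the whole linearization error of the matrix FB function through its trace (Lemma 4.1). It gives a contraction when the regularization parameter is matched to a gap in the spectrum of $c(w)$. Example 6.3 shows what can go wrong otherwise.

Several ideas are borrowed. Comparing the LM step with the step to a nearby solution goes back to [13, 18]. Choosing that solution so that all quantities below a threshold vanish is the idea of [11, Lemma 4.1]. Thresholds derived from the residual are familiar from active set identification [8], and eigenvalue thresholds and rank strata are used in [2, 9].

Section 2 develops a convergence framework for (1.1). Section 3 describes the method and the assumption. A single step is analyzed in Section 4, and the main theorem follows in Section 5. Section 6 discusses the assumption and the parameter rule.

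Matrices carry the trace inner product and the Frobenius norm, and $\mathcal B(z,\delta)$ is a closed ball. We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ with a constant $C$ that does not depend on the points and parameters being varied.

## 2. A convergence framework based on gaps

In this section, $\Omega$ is any nonempty closed subset of a Euclidean space $\mathbb E$, the function $t:\mathbb E\to[0,\infty)$ is locally Lipschitz continuous, and $Z$ is the solution set of (1.1). Let $\sigma_1\le\dots\le\sigma_p$ be nonnegative functions on $\mathbb E$ with Lipschitz constant 1, and put $\sigma_0:=0$ and $\sigma_{p+1}:=\infty$. For a threshold $\rho>0$, define

$$j(z,\rho):=\max\{i\mid\sigma_i(z)\le\rho\},\qquad \nu(z,\rho):=\min\{1,\sigma_{j(z,\rho)+1}(z)\}. \tag{2.1}$$

For $z\in\Omega$ and $\rho>0$, let a nonempty set $\mathcal S(z,\rho)\subseteq\Omega$ of possible successors be given. Start with $z^0\in\Omega$ and $M_0:=1$. As long as $t_k:=t(z^k)>0$, choose

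$$\begin{aligned}
&\rho_k\in\operatorname{argmin}\{\rho^3/\nu(z^k,\rho)\mid t_k\le\rho\le M_kt_k\},\\
&z^{k+1}\in\mathcal S(z^k,\rho_k),\\
&M_{k+1}:=\begin{cases}M_k,&\text{if }t_{k+1}\le M_k^4t_k^2,\\ 2M_k,&\text{otherwise.}\end{cases}
\end{aligned} \tag{2.2}$$

Since $\nu(z^k,\cdot)$ is a right-continuous step function, the minimum is attained at $t_k$ or at some $\sigma_i(z^k)$. Thus $\rho_k$ is found by comparing at most $p+1$ numbers.

**Lemma 2.1.** *For each $q\in(0,1)$ there is $M(q)\ge1$ with the following property. For all $z\in\mathbb E$ and $0<\tau\le1/M(q)$, some $\rho\in[\tau,M(q)\tau]$ satisfies $\rho^3/\nu(z,\rho)\le q\tau^2$.*

*Proof.* Put $\mu_0:=1$, $\mu_{i+1}:=\mu_i^3/q$, and $M(q):=\mu_{p+1}$. One of the $p+1$ disjoint intervals $(\mu_i\tau,\mu_{i+1}\tau]\subseteq(0,1]$, $0\le i\le p$, contains none of $\sigma_1(z),\dots,\sigma_p(z)$. For this $i$ and $\rho:=\mu_i\tau$, we have $\nu(z,\rho)\ge\mu_{i+1}\tau$, which gives the claim. ∎

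**Theorem 2.2.** *Let $z^*\in Z$, $C\ge1$, and $\delta\in(0,1]$. Suppose that*

$$\text{(a)}\quad\|z^+-z\|\le C\rho,\qquad\qquad \text{(b)}\quad t(z^+)^2\le C\,\frac{\rho^2}{\nu}\Big(\frac{\rho^2}{\nu}+\sigma_j(z^+)\Big)$$

*hold whenever $z\in\mathcal B(z^*,\delta)\cap\Omega$, $0<t(z)\le\rho\le\delta$, and $z^+\in\mathcal S(z,\rho)$, where $j=j(z,\rho)$ and $\nu=\nu(z,\rho)$.*

*Then there is $\varepsilon>0$ such that every sequence generated by (2.2) from $z^0\in\mathcal B(z^*,\varepsilon)\cap\Omega$ either terminates in $Z$ or converges Q-quadratically to some $\hat z\in Z$. In the latter case, $\{t_k\}$ and $\{\operatorname{dist}[z^k,Z]\}$ converge Q-quadratically to zero.*

*Proof.* In the situation of (a) and (b), we have $\rho\le\nu$ and $\sigma_j(z^+)\le(1+C)\rho$. With $C_1:=3C^2$, this gives

$$t(z^+)^2\le C_1\rho^3/\nu\le C_1\rho^2. \tag{2.3}$$

Define

$$q:=\frac1{32C_1},\qquad \bar M:=M(q),\qquad \bar t:=\min\Big\{\frac1{4\bar M^4},\,\delta^{3/2}\Big\}.$$

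We consider a sequence that does not terminate and write $j_k:=j(z^k,\rho_k)$, $\nu_k:=\nu(z^k,\rho_k)$, and $m_k:=\rho_k^3/\nu_k$.

*Step 1: Convergence.* Suppose that $z^k\in\mathcal B(z^*,\delta)$ and $t_k\le\bar t$.

If $M_k\ge\bar M$, then Lemma 2.1 yields $m_k\le qt_k^2$. Hence $\rho_k\le t_k^{2/3}\le\delta$, so that (2.3) applies. Using also $\rho_k\ge t_k$, we get

$$m_k\le qt_k^2,\qquad \rho_k\le q\nu_k,\qquad t_{k+1}^2\le C_1m_k,\qquad t_{k+1}\le t_k/4. \tag{2.4}$$

If $M_k<\bar M$, then $\rho_k\le\bar Mt_k\le t_k^{2/3}\le\delta$, and (2.3) gives $t_{k+1}\le C_1\bar Mt_k$. If moreover $M_k$ is not doubled, then $t_{k+1}\le\bar M^4t_k^2\le t_k/4$.

A value $M_k<\bar M$ is doubled at most $n_0:=\lceil\log_2\bar M\rceil$ times. Put $\Gamma:=(4C_1\bar M)^{n_0}$, and choose $\varepsilon$ so small that every $z^0\in\mathcal B(z^*,\varepsilon)$ satisfies

$$\Gamma t_0\le\bar t,\qquad \varepsilon+C(\Gamma t_0)^{2/3}\sum_{k\ge0}4^{-2k/3}\le\delta.$$

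Induction then shows that, for all $k$,

$$z^k\in\mathcal B(z^*,\delta),\qquad t_k\le\Gamma4^{-k}t_0,\qquad \|z^{k+1}-z^k\|\le Ct_k^{2/3}.$$

Therefore $\{z^k\}$ converges to some $\hat z\in Z$.

In Steps 2 and 3, we assume that $M_k\to\infty$ and derive a contradiction. Only indices $k$ with $M_k\ge\bar M$ are considered there.

*Step 2: The index $j_k$ does not increase.* By (2.4),

$$m_{k+1}\le qt_{k+1}^2\le m_k/32. \tag{2.5}$$

For $i>j_k$, we have $\sigma_i(z^k)\ge\nu_k\ge\rho_k/q\ge2C\rho_k$. So (a) implies

$$\tfrac12\sigma_i(z^k)\le\sigma_i(z^{k+1})\le2\sigma_i(z^k)\qquad\text{for } i>j_k. \tag{2.6}$$

Suppose that $i:=j_{k+1}>j_k$, and put $\rho:=\sigma_i(z^k)$. Then

$$t_k\le\rho_k<\rho\le2\rho_{k+1}\le4M_kt_{k+1}\le M_kt_k.$$

Thus $\rho$ was an admissible threshold in iteration $k$. Furthermore, (2.6) gives

$$\nu(z^k,\rho)\ge\min\{1,\sigma_{i+1}(z^k)\}\ge\nu_{k+1}/2.$$

The choice of $\rho_k$ now yields $m_k\le\rho^3/\nu(z^k,\rho)\le16m_{k+1}$, which contradicts (2.5). Hence $j_{k+1}\le j_k$, and there are $k_1$ and $j$ with $j_k=j$ for all $k\ge k_1$.

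*Step 3: The doubling stops.* For $k\ge k_1$, (2.6) gives $\nu_{k+1}\le2\nu_k$. Together with (2.5), this implies $\rho_{k+1}\le\rho_k/2$. Consequently,

$$\|z^k-z^{k_1}\|\le2C\rho_{k_1}\le2Cq\nu_{k_1}\le\nu_{k_1}/2,$$

and so $\nu_k\ge\nu_{k_1}/2$ for all $k\ge k_1$. Because $j_{k+1}=j_k$, we also have

$$\sigma_j(z^{k+1})\le\rho_{k+1}\le2M_kt_{k+1}.$$

We insert these bounds and $\rho_k\le M_kt_k$ into (b). With $C_2$ independent of $k$, the result is

$$t_{k+1}^2\le C_2M_k^2t_k^2\,\big(M_k^2t_k^2+M_kt_{k+1}\big).$$

The quotient $\chi_k:=t_{k+1}/(M_k^3t_k^2)$ therefore satisfies $\chi_k^2\le C_2(1+\chi_k)$, whence $\chi_k\le C_2+1$. So no doubling occurs once $k\ge k_1$ and $M_k\ge C_2+1$. This contradicts $M_k\to\infty$.

*Step 4: The rate.* We have shown that $M_k$ equals a constant $M$ for large $k$. For all sufficiently large $k$, it follows that $t_{k+1}\le M^4t_k^2\le t_k/2$ and $\|z^{k+1}-z^k\|\le CMt_k$. If $L>0$ is a Lipschitz constant of $t$ near $\hat z$, then

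$$t_k/L\le\operatorname{dist}[z^k,Z]\le\|z^k-\hat z\|\le2CMt_k$$

for large $k$. Hence both distances inherit the Q-quadratic rate of $\{t_k\}$. ∎

## 3. The constrained Levenberg–Marquardt method

We return to (1.3) and denote its solution set by $\mathcal Z$. For $z=(x,w)$, let $\sigma_1(z)\le\dots\le\sigma_p(z)$ be the eigenvalues of $c(w)$; we also write $\sigma_i(w)$. They are the singular values of the $2p\times p$ matrix $\binom uv$, so they have Lipschitz constant 1.

### 3.1. Subproblems

Given $z=(x,w)\in\Omega$ and $\rho>0$, take any $W$ in Clarke's generalized Jacobian $\partial\varphi(w)$. For $\tilde z=(\tilde x,\tilde w)$, put

$$G(z)(\tilde z-z):=\begin{pmatrix}H'(z)(\tilde z-z)\\ W(\tilde w-w)\end{pmatrix}.$$

The LM subproblem is to minimize the strongly convex quadratic function

$$\psi(\tilde z):=\|T(z)+G(z)(\tilde z-z)\|^2+\lambda\|\tilde z-z\|^2 \tag{3.1}$$

over $\Omega$. We use the regularization parameter

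$$\lambda:=\big(\rho/\nu(z,\rho)\big)^2. \tag{3.2}$$

To allow inexact solutions, fix $\kappa\ge1$. Let $\mathcal S(z,\rho)$ be the set of all $z^+\in\Omega$ such that, for some choice of $W$,

$$\psi(z^+)\le\kappa\min_\Omega\psi. \tag{3.3}$$

Our *constrained LM method* is (2.2) with these sets and with $t:=\|T\|$.

### 3.2. Rank Error Bound Condition

Fix $z^*=(x^*,u^*,v^*)\in\mathcal Z$ and let $d:=\dim\ker(u^*+v^*)$. For $0\le j\le d$, the set

$$\mathcal Z_j:=\{z\in\mathcal Z\mid\sigma_j(z)=0\}=\{z\in\mathcal Z\mid\operatorname{rank}u+\operatorname{rank}v\le p-j\}$$

is closed and contains $z^*$.

**Assumption 1** (Rank Error Bound Condition). There are $\omega,\delta_R>0$ such that

$$\omega\operatorname{dist}[z,\mathcal Z_j]\le\|T(z)\|+\sigma_j(z) \tag{3.4}$$

for all $j\in\{0,\dots,d\}$ and all $z\in\mathcal B(z^*,\delta_R)\cap\Omega$.

For $j=0$, this is the usual constrained error bound. At a nondegenerate solution, nothing more is required.

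In the case of the orthant, we identify diagonal matrices with vectors. Call a pair $(\mathcal I,\mathcal J)$ *admissible* if $\mathcal I\cup\mathcal J=\{1,\dots,p\}$, $u^*_{\mathcal I}=0$, and $v^*_{\mathcal J}=0$. Let $\mathcal Z_{\mathcal{IJ}}$ be the set of zeros in $\Omega$ of $T_{\mathcal{IJ}}(z):=(H(z),u_{\mathcal I},v_{\mathcal J})$. The Index Error Bound Condition of [11] demands that $\operatorname{dist}[z,\mathcal Z_{\mathcal{IJ}}]\lesssim\|T_{\mathcal{IJ}}(z)\|$ for all admissible pairs and all $z\in\Omega$ near $z^*$.

**Proposition 3.1.** *For the orthant, Assumption 1 is equivalent to the Index Error Bound Condition.*

*Proof.* For $u_i,v_i\ge0$, we have

$$(2-\sqrt2)\min\{u_i,v_i\}\le\varphi(u_i,v_i)\le\min\{u_i,v_i\}.$$

Assume the Index Error Bound Condition, and let $z\in\Omega$ be near $z^*$ and $j\le d$. Let $\mathcal D$ consist of $j$ indices with the smallest values of $u_i^2+v_i^2$. Then $u^*_{\mathcal D}=v^*_{\mathcal D}=0$, and the pair

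$$\mathcal I:=\mathcal D\cup\{i\mid u_i\le v_i\},\qquad \mathcal J:=\mathcal D\cup\{i\mid v_i\le u_i\}$$

is admissible. Since $\mathcal Z_{\mathcal{IJ}}\subseteq\mathcal Z_j$ and $\|T_{\mathcal{IJ}}(z)\|\lesssim\|T(z)\|+\sigma_j(z)$, we obtain (3.4).

Conversely, let Assumption 1 hold. Take an admissible pair and $z\in\Omega$ near $z^*$, and put $\tau:=\|T_{\mathcal{IJ}}(z)\|$. Then $\|T(z)\|\lesssim\tau$, so some $\bar z\in\mathcal Z$ satisfies $\|\bar z-z\|\lesssim\tau$. Let $j$ be the number of indices with $\bar u_i=\bar v_i=0$.

If $\bar z\notin\mathcal Z_{\mathcal{IJ}}$, then, up to interchanging $u$ and $v$, some $i\in\mathcal I$ has $\bar u_i>0$. For this index, $\bar v_i=0$ and $\bar u_i\lesssim\tau$. Hence $\sigma_{j+1}(\bar z)\lesssim\tau$, which forces $j+1\le d$ if $z$ is close enough to $z^*$. Applying (3.4) at $\bar z$, we may replace $\bar z$ by a point of $\mathcal Z_{j+1}$ whose distance from $z$ is still $\lesssim\tau$. Each replacement increases $j$. After at most $d$ of them, we reach $\mathcal Z_{\mathcal{IJ}}$. ∎

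### 3.3. Basic assertions

If $g,h\in V$, then polarization gives $gh+hg\in V$, and applying this twice gives $ghg\in V$. By polynomial interpolation, $V$ contains all spectral functions of $h$. In particular, it contains $|h|$, the parts $h_\pm:=(|h|\pm h)/2$, and the spectral projectors of $h$.

We use the Araki–Yamagami inequality [1]: for real matrices $X,Y$ of equal size,

$$\|(X^\top X)^{1/2}-(Y^\top Y)^{1/2}\|\le\sqrt2\,\|X-Y\|. \tag{3.5}$$

It shows that $3$ is a Lipschitz constant of $\varphi$. The case $j=0$ of part (b) below also follows from [4].

**Lemma 3.2.**

(a) *If $w\in K\times K$, then $\operatorname{tr}\varphi(w)\ge0$.*

(b) *For all $w\in V\times V$ and $0\le j\le p$, there is a complementary pair $\bar w$ with $\sigma_j(\bar w)=0$ and $\|\bar w-w\|\lesssim\|\varphi(w)\|+\sigma_j(w)$.*

*Proof.* (a) The number $\operatorname{tr}c(w)$ is the nuclear norm of $\binom u0+\binom0v$. By the triangle inequality, it is at most $\operatorname{tr}u+\operatorname{tr}v$.

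(b) Put $r:=u+v$, $y:=u-v$, and $c:=c(w)$. Then

$$c^2=\tfrac12(r^2+y^2)\succeq\tfrac14(r+|y|)^2.$$

The square root is operator monotone, so $c\succeq\frac12(r+|y|)$. Consequently,

$$\big\|c-|y|\big\|^2=\tfrac12\|r\|^2+\tfrac32\|y\|^2-2\langle c,|y|\rangle\le\tfrac12\big\|r-|y|\big\|^2.$$

This gives $\|\varphi(w)\|=\|r-c\|\ge(1-2^{-1/2})\|r-|y|\|$. Since $u-y_+=v-y_-=\frac12(r-|y|)$, the complementary pair $w':=(y_+,y_-)$ satisfies $\|w'-w\|\lesssim\|\varphi(w)\|$.

The numbers $\sigma_i(w')$ are the moduli of the eigenvalues of $y$. Replace all eigenvalues of modulus at most $\sigma_j(w')$ by zero, and call the resulting matrix $\bar y$. As $\sigma_j(w')\le\sigma_j(w)+\|w'-w\|$, the pair $\bar w:=(\bar y_+,\bar y_-)$ has the required properties. ∎

## 4. Analysis of a single step

The next lemma is the central estimate. We apply it first at a comparison solution, where $\sigma_j$ vanishes, and then at the new iterate, where the cone constraint bounds the trace. Viewing $c(w)$ as the absolute value of a rectangular matrix is an idea used by Sun and Sun [16].

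**Lemma 4.1.** *There is $C_\varphi>0$, depending only on $p$, with the following property. Let $w,\tilde w\in V\times V$, $0\le j\le p$, and $s,\nu\in(0,\infty)$ satisfy*

$$\|\tilde w-w\|\le s,\qquad\sigma_j(w)\le s,\qquad\sigma_{j+1}(w)\ge\nu.$$

*Then, for each $W\in\partial\varphi(w)$, the error $R:=\varphi(w)+W(\tilde w-w)-\varphi(\tilde w)$ satisfies*

$$\|R\|^2\le C_\varphi\Big(\frac{s^4}{\nu^2}+\sigma_j(\tilde w)\operatorname{tr}R\Big). \tag{4.1}$$

*Proof.* Write $X:=\binom uv$, $Y:=\binom{\tilde u}{\tilde v}$, $c:=c(w)$, $\tilde c:=c(\tilde w)$, and $\eta:=s^2/\nu$.

Assume first that $c$ is nonsingular. Then $\varphi$ is smooth near $w$, and differentiating $c^2=X^\top X$ gives

$$W\tilde w=\tilde u+\tilde v-D,\qquad\text{where}\quad cD+Dc=X^\top Y+Y^\top X. \tag{4.2}$$

In particular, $Ww=\varphi(w)$, and so $R=\tilde c-D$.

Take polar decompositions $X=Qc$ and $Y=P\tilde c$ with $Q^\top Q=P^\top P=I$, and set

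$$N:=\tilde c-Q^\top Y=Q^\top(Q-P)\tilde c.$$

The matrix $cR+Rc=c\tilde c+\tilde cc-X^\top Y-Y^\top X$ can be written in two ways:

$$cR+Rc=cN+N^\top c=(Y-X)^\top(Y-X)-(\tilde c-c)^2. \tag{4.3}$$

We take matrix entries with respect to an orthonormal basis $e_1,\dots,e_p$ with $ce_i=\sigma_ie_i$, where $\sigma_i:=\sigma_i(w)$. The first identity in (4.3) reads

$$R_{il}=\frac{\sigma_iN_{il}+\sigma_lN_{li}}{\sigma_i+\sigma_l}. \tag{4.4}$$

Therefore

$$\operatorname{tr}R=\operatorname{tr}N=\operatorname{tr}\big((I-Q^\top P)\tilde c\big)=\tfrac12\|(Q-P)\tilde c^{1/2}\|^2\ge0.$$

It follows that

$$N_{il}^2\le\|(Q-P)\tilde c^{1/2}\|^2\,\|\tilde c^{1/2}e_l\|^2=2\,\tilde c_{ll}\operatorname{tr}R. \tag{4.5}$$

If $\nu<2s$, Lipschitz continuity gives $\|R\|\le6s\le12\eta$, and (4.1) holds. So let $\nu\ge2s$.

Every eigenvalue of $\tilde c$ is at most $\sigma_j(\tilde w)$ or at least $\nu-s\ge\nu/2$. Hence $\tilde c\preceq\sigma_j(\tilde w)I+(2/\nu)\tilde c^2$. For $l\le j$, we have $\|\tilde ce_l\|=\|Ye_l\|\le\sigma_l+s\le2s$, and thus $\tilde c_{ll}\le\sigma_j(\tilde w)+8\eta$. By (4.4) and (4.5),

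$$R_{il}^2\le2\big(\sigma_j(\tilde w)+8\eta\big)\operatorname{tr}R\qquad\text{for }i,l\le j.$$

For all other entries, $\sigma_i+\sigma_l\ge\nu$. By (3.5), the last expression in (4.3) has norm at most $3s^2$. So the squares of these entries sum to at most $9\eta^2$. Altogether,

$$\|R\|^2\le9\eta^2+2p^2\sigma_j(\tilde w)\operatorname{tr}R+16p^2\eta\operatorname{tr}R.$$

The last term is at most $16p^{5/2}\eta\|R\|\le\frac12\|R\|^2+128p^5\eta^2$. This proves (4.1) with $C_\varphi:=18+256p^5$.

Now let $w$ be arbitrary. The pairs with singular $c$ form a null set in $V\times V$, because $\det(u^2+v^2)$ is a nonzero polynomial. Omitting a null set in the definition of $\partial\varphi(w)$ does not change its action on a fixed vector [5, Proposition 2.6.4]. Hence $W(\tilde w-w)$ is a convex combination of limits of $\varphi'(w^k)(\tilde w-w)$, where $w^k\to w$ and $c(w^k)$ is nonsingular.

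Apply the case already proved at $w^k$, with $s+\|w^k-w\|$ and $\nu-\|w^k-w\|$ in place of $s$ and $\nu$. This gives (4.1) for each such limit. The matrices $R$ satisfying (4.1) form a convex set, so the proof is complete. ∎

**Theorem 4.2.** *Let Assumption 1 hold. Then there are $\delta\in(0,1]$ and $C_V>0$ such that, for all $z\in\mathcal B(z^*,\delta)\cap\Omega$, all $\rho$ with $0<\|T(z)\|\le\rho\le\delta$, and all $W\in\partial\varphi(w)$,*

$$\min_\Omega\psi\le C_V\,\rho^4/\nu(z,\rho)^2.$$

*Proof.* Choose $\delta\le\min\{1,\delta_R\}$ with $0<2\delta<\sigma_{d+1}(z^*)$. Put $j:=j(z,\rho)$ and $\nu:=\nu(z,\rho)$. Since $\sigma_{d+1}(z)>\delta\ge\rho$, we have $j\le d$. By (3.4), there is $z^\diamond\in\mathcal Z_j$ with $\|z^\diamond-z\|\le2\rho/\omega$.

Taylor's formula and $H(z^\diamond)=0$ give

$$\|H(z)+H'(z)(z^\diamond-z)\|\lesssim\rho^2\le\rho^2/\nu.$$

Moreover, $\varphi(w^\diamond)=0$ and $\sigma_j(w^\diamond)=0$. Lemma 4.1 with $s:=\max\{1,2/\omega\}\rho$ therefore yields

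$$\|\varphi(w)+W(w^\diamond-w)\|\lesssim\rho^2/\nu.$$

Finally, $\lambda\|z^\diamond-z\|^2\lesssim\rho^4/\nu^2$ by (3.2). Thus $\psi(z^\diamond)\lesssim\rho^4/\nu^2$. ∎

**Theorem 4.3.** *In the setting of Theorem 4.2, put $j:=j(z,\rho)$ and $\nu:=\nu(z,\rho)$. There is $C\ge1$, independent of $z$, $\rho$, and $W$, such that every $z^+\in\Omega$ with (3.3) satisfies*

(a) $\|z^+-z\|\le C\rho$,

(b) $\|T(z^+)\|^2\le C\,\dfrac{\rho^2}\nu\Big(\dfrac{\rho^2}\nu+\sigma_j(z^+)\Big)$,

(c) $\|T(z)+G(z)(z^+-z)\|\le C\rho^2/\nu$.

*Proof.* Both summands of $\psi(z^+)$ are at most $\kappa C_V\rho^4/\nu^2$. This gives (c) and, by (3.2), also (a). Taylor's formula then yields $\|H(z^+)\|\lesssim\rho^2/\nu$.

Put $\ell:=\varphi(w)+W(w^+-w)$ and $R:=\ell-\varphi(w^+)$. Since $w^+\in K\times K$, Lemma 3.2(a) and assertion (c) show that

$$\operatorname{tr}R\le\operatorname{tr}\ell\le\sqrt p\,\|\ell\|\lesssim\rho^2/\nu.$$

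By (a), we can apply Lemma 4.1 with $s$ a fixed multiple of $\rho$. We obtain

$$\|\varphi(w^+)\|^2\le2\|\ell\|^2+2\|R\|^2\lesssim\frac{\rho^4}{\nu^2}+\sigma_j(z^+)\frac{\rho^2}{\nu},$$

and (b) follows. ∎

## 5. Local convergence of the method

**Theorem 5.1.** *Let $K=V\cap\mathbb S^p_+$ be as in Section 1, let $H$ have a locally Lipschitz continuous derivative, and let Assumption 1 hold at $z^*\in\mathcal Z$. Fix $\kappa\ge1$.*

*Then there is $\varepsilon>0$ such that every sequence generated by the constrained LM method (2.2), (3.1)–(3.3) from $z^0\in\mathcal B(z^*,\varepsilon)\cap\Omega$ either terminates at a solution or converges to some $\hat z\in\mathcal Z$ with*

$$\limsup_{k\to\infty}\frac{\|z^{k+1}-\hat z\|}{\|z^k-\hat z\|^2}<\infty.$$

*In the latter case, $\{\|T(z^k)\|\}$ and $\{\operatorname{dist}[z^k,\mathcal Z]\}$ also converge Q-quadratically to zero. For the orthant, these conclusions hold under the Index Error Bound Condition.*

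*Proof.* The function $t=\|T\|$ is locally Lipschitz continuous, and the $\sigma_i$ have Lipschitz constant 1. Theorem 4.3 supplies conditions (a) and (b) of Theorem 2.2, which gives the convergence assertions. The statement on the orthant follows from Proposition 3.1. ∎

The final section of [11] raises the analysis of the LP-Newton method with the FB function. Because (3.3) allows inexactness, we can treat a reweighted version of that method.

**Corollary 5.2.** *Let $K$ be the orthant and let the Index Error Bound Condition hold. The conclusions of Theorem 5.1 remain true if the successor of $z$ in (2.2) is taken from any solution $(z^+,\zeta)$ of the linear program*

$$\min\ \zeta\quad\text{s.t.}\quad\|T(z)+G(z)(z^+-z)\|_\infty\le\zeta\sqrt\lambda,\quad\|z^+-z\|_\infty\le\zeta,\quad z^+\in\Omega,$$

*with $\lambda$ given by (3.2).*

*Proof.* The minimizer of $\psi$ is feasible with $\zeta^2=\min_\Omega\psi/\lambda$. Hence each solution of the linear program satisfies (3.3), with $\kappa$ equal to the number of equations plus the number of variables in (1.3). ∎

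The original LP-Newton method [7] corresponds to $\sqrt\lambda=\|T(z)\|$.

## 6. Scope of the assumption and role of the parameter

### 6.1. Sufficient conditions

Let $\mathcal A$ be the space of all $A\in\mathbb R^{p\times p}$ such that $Ah+hA^\top$ and $A^\top h+hA$ lie in $V$ for all $h\in V$. For $V=\mathbb S^p$, it contains every matrix. The symbol $\dagger$ denotes the pseudoinverse.

**Proposition 6.1.** *Assumption 1 holds in each of the following cases.*

(a) *The solution $z^*$ is isolated, and (3.4) holds near $z^*$ for $j=0$.*

(b) *The following linear mapping on $\mathbb R^n\times\mathcal A$ is surjective:*

$$(\xi,A)\mapsto H'(z^*)\big(\xi,\ Au^*+u^*A^\top,\ -A^\top v^*-v^*A\big).$$

(c) *System (1.3) is the KKT system for minimizing $f(x)$ subject to $a(x)\in K$, where $f$ and $a$ have locally Lipschitz continuous second derivatives. That is, $H(z)=(\nabla_x\mathcal L(x,v),a(x)-u)$ with $\mathcal L(x,v):=f(x)-\langle v,a(x)\rangle$. Moreover, with $B:=a'(x^*)$, the orthogonal projector $\Pi$ onto $\ker u^*$, and $V_0:=\Pi V\Pi$, we have*

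$$B^\top\{gv^*+v^*g\mid g\in V_0\}=B^\top V_0, \tag{6.1}$$

*and every $\xi\ne0$ for which $h:=B\xi$ fulfills $\Pi h\Pi\succeq0$ and $\langle h,v^*\rangle=0$ satisfies*

$$\langle\xi,\nabla^2_{xx}\mathcal L(x^*,v^*)\xi\rangle+2\operatorname{tr}\big(v^*h(u^*)^\dagger h\big)>0. \tag{6.2}$$

Condition (6.2) is the usual second-order sufficient condition. Condition (6.1) is automatic under strict complementarity but does not require it. For $j=0$, error bounds with nonunique multipliers are studied in [15], and the limiting argument below is of the kind customary in that subject.

*Proof.* In case (a), $\operatorname{dist}[z,\mathcal Z_j]\le\|z-z^*\|=\operatorname{dist}[z,\mathcal Z]$ near $z^*$.

In the other cases, Lemma 3.2(b) allows us to assume that $(u,v)$ is complementary and $\sigma_j(z)=0$. We then have to show that $\operatorname{dist}[z,\mathcal Z_j]\lesssim t:=\|H(z)\|$ near $z^*$.

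We use a standard consequence of the implicit function theorem. Let $\Theta$ be continuously differentiable, with $\Theta(0,z^*)=0$ and $\partial_\zeta\Theta(0,z^*)$ surjective. Then, for $z$ near $z^*$, the equation $\Theta(\zeta,z)=0$ has a solution with $\|\zeta\|\lesssim\|\Theta(0,z)\|$.

(b) Apply this to

$$\Theta((\xi,A),z):=H\big(x+\xi,\ e^Aue^{A^\top},\ e^{-A^\top}ve^{-A}\big).$$

The two congruences preserve $K$, complementarity, and ranks. So the resulting point lies in $\mathcal Z_j$, at distance $\lesssim t$ from $z$.

(c) Put $\tau:=\|x-x^*\|$ and $v_0:=\Pi v\Pi$. We have $\|u-u^*\|\lesssim t+\tau$. From $u^*v=(u^*-u)v$ we get $\|v-v_0\|\lesssim t+\tau$, and the first component of $H$ then gives $\|B^\top(v_0-v^*)\|\lesssim t+\tau$.

By (6.1), the fact above applies to $\Theta(g,z):=B^\top(e^gv_0e^g-v^*)$, with $g\in V_0$ and values in $B^\top V_0$. It provides $v':=e^gv_0e^g\in V_0\cap K$ with $B^\top v'=B^\top v^*$ and $\|v'-v\|\lesssim t+\tau$. Near $z^*$, we have $\operatorname{rank}u^*\le\operatorname{rank}u$ and $\operatorname{rank}v'\le\operatorname{rank}v$. Thus $(x^*,u^*,v')\in\mathcal Z_j$, and it remains to prove $\tau\lesssim t$.

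Otherwise, there is a sequence of such points $z\to z^*$ along which

$$\frac t\tau\to0,\qquad\frac{x-x^*}\tau\to\xi\ne0,\qquad\frac{u-u^*}\tau\to h=B\xi,\qquad\frac{v-v'}\tau\to\eta.$$

From $\Pi u\Pi\succeq0$ we get $\Pi h\Pi\succeq0$. From $\langle u-u^*,v^*\rangle\ge0\ge\langle u-u^*,v\rangle$ we get $\langle h,v^*\rangle=0$. Since $\nabla_x\mathcal L(x,v)-\nabla_x\mathcal L(x^*,v')=o(\tau)$, we also have $\nabla^2_{xx}\mathcal L(x^*,v^*)\xi=B^\top\eta$. Hence

$$\langle\xi,\nabla^2_{xx}\mathcal L(x^*,v^*)\xi\rangle=\langle h,\eta\rangle=-\lim\frac{\langle u,v'\rangle+\langle u^*,v\rangle}{\tau^2}.$$

Use the block indices 1 and 0 for the range and the kernel of $u^*$, and put $U:=u_{11}^{-1}u_{10}$. Then $u\succeq0$ implies $u_{00}\succeq U^\top u_{11}U$, and $uv=0$ implies $v_{11}=Uv_{00}U^\top$. Therefore

$$\langle u,v'\rangle+\langle u^*,v\rangle\ge\langle U^\top u_{11}U,v'_{00}\rangle+\langle U^\top u^*_{11}U,v_{00}\rangle.$$

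Because $U/\tau\to(u^*_{11})^{-1}h_{10}$, the right-hand side divided by $\tau^2$ tends to $2\operatorname{tr}(v^*h(u^*)^\dagger h)$. This contradicts (6.2). ∎

For an instance of (c), take $V=\mathbb S^p$ with $p\ge2$, $f(x)=\frac12\|x\|^2+\sum_ix_i$, and $a(x)=\operatorname{Diag}(x)$. The solutions are the points $(0,0,v^*)$, where $v^*$ is any correlation matrix. Condition (6.2) is clear, and diagonal matrices $g$ give (6.1). So Theorem 5.1 applies at every singular correlation matrix, and each of these solutions is both degenerate and nonisolated.

### 6.2. A characterization of the assumption

**Theorem 6.2.** *Assumption 1 holds if and only if, for every $\theta\in(0,1)$, there are $C_\theta,\delta_\theta>0$ with the following property. For all $z\in\mathcal B(z^*,\delta_\theta)\cap\Omega$ and $W\in\partial\varphi(w)$, some $z^+\in\Omega$ satisfies*

$$\|z^+-z\|\le C_\theta\|T(z)\|,\qquad\max\big\{\|T(z)+G(z)(z^+-z)\|,\ \|T(z^+)\|\big\}\le\theta\|T(z)\|. \tag{6.3}$$

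*Proof.* Let Assumption 1 hold. If $T(z)=0$, take $z^+=z$. Otherwise, choose $\rho$ by Lemma 2.1 with $\tau=\|T(z)\|$, and let $z^+$ minimize $\psi$. For $z$ close enough to $z^*$, Theorem 4.3 and (2.3) show that $\|z^+-z\|\le CM(q)\tau$ and that the squares of both residuals are $\lesssim\rho^3/\nu\le q\tau^2$. A sufficiently small $q$ gives (6.3).

For the converse, fix $j\le d$ and put $\Delta(z):=\|T(z)\|+\sigma_j(z)$. The constants hidden in $\lesssim$ will not depend on $\theta$. Let $z\in\Omega$ be near $z^*$ with $\tau:=\Delta(z)>0$. Take $\bar w$ from Lemma 3.2(b), and let $E$ be the orthogonal projector onto $\ker(\bar u+\bar v)$. Its rank is at least $j$. The point

$$z':=(x,\ \bar u+\tau E,\ \bar v+\tau E)\in\Omega$$

satisfies $\|z'-z\|\lesssim\tau$ and $\|T(z')\|\lesssim\tau$. Let $z^+$ be given by (6.3) at $z'$.

The matrix $c':=c(w')=\bar u+\bar v+\sqrt2\tau E$ is nonsingular and commutes with $u'$ and $v'$. By (4.2),

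$$\operatorname{tr}\big(\varphi'(w')w^+\big)=\langle I-u'c'^{-1},u^+\rangle+\langle I-v'c'^{-1},v^+\rangle\ge(1-2^{-1/2})\langle E,u^++v^+\rangle.$$

The matrix $\varphi'(w')w^+$ is the second block of the linearized residual. Hence $\langle E,u^++v^+\rangle\lesssim\theta\tau$. For $j\ge1$, the Courant–Fischer theorem bounds the $j$th smallest eigenvalue of $u^++v^+$ by this quantity. Since $c(w^+)=u^++v^+-\varphi(w^+)$ and $\|T(z^+)\|\lesssim\theta\tau$, we get $\Delta(z^+)\lesssim\theta\tau$. For $j=0$, this bound is immediate.

Now fix $\theta$ small enough. Then every $z\in\Omega$ in some neighborhood of $z^*$ has a successor $z^+\in\Omega$ with

$$\Delta(z^+)\le\tfrac12\Delta(z),\qquad\|z^+-z\|\le C'\Delta(z),$$

where $C'$ is a constant. If $z$ is close enough to $z^*$, repeated steps stay in this neighborhood and converge to a point of $\mathcal Z_j$. Its distance from $z$ is at most $2C'\Delta(z)$, which proves (3.4). ∎

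### 6.3. Powers of the residual

For the orthant and $\lambda=\|T(z)\|^{4/3}$, Theorem 4.3 in [11] gives $\|T(z^+)\|\lesssim\|T(z)\|^{4/3}$ near $z^*$. This estimate does not extend to semidefinite cones.

**Example 6.3.** Let $V=\mathbb S^2$, let there be no variable $x$, and put $H(u,v):=u_{12}-v_{12}$ and $z^*:=0$. *Assumption 1 holds. Nevertheless, for each $\gamma\in(0,4)$ there is a sequence of points $z\to0$ in $\Omega$ along which the minimizer $z^+$ of (3.1) with $\lambda=\|T(z)\|^\gamma$ satisfies $\liminf\|T(z^+)\|/\|T(z)\|>0$.*

To verify Assumption 1, let $y$ be the diagonal part of $u-v$. By the proof of Lemma 3.2(b), the solution $(y_+,y_-)$ has distance $\lesssim\|T(z)\|$ from $z$. Setting the $j$ diagonal entries of $y$ of smallest modulus to zero gives (3.4).

Let $O$ be the rotation by a small angle $\theta>0$, and consider

$$u=\tau\,O\operatorname{Diag}(1,0)O^\top,\qquad v=\tau\,O\operatorname{Diag}(0,2)O^\top.$$

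Then $\|T(z)\|=\frac32\tau\sin2\theta$. Choose $\tau$ so that $\lambda=\theta^4$. Since $\gamma<4$, we have $\tau\to0$ as $\theta\to0$. Write the unknowns of the subproblem as

$$\tilde u=\tau O\begin{pmatrix}\alpha&-\theta\beta\\-\theta\beta&\theta^2\eta\end{pmatrix}O^\top,\qquad\tilde v=\tau O\begin{pmatrix}\theta^2\eta'&\theta\beta'\\ \theta\beta'&\alpha'\end{pmatrix}O^\top.$$

Feasibility means $\alpha,\alpha',\eta,\eta'\ge0$, $\alpha\eta\ge\beta^2$, and $\alpha'\eta'\ge\beta'^2$. From (4.2),

$$\frac{\psi}{\tau^2\theta^4}=\psi_0+\frac{\frac29(\beta'-2\beta)^2+h_\theta^2}{\theta^2}+2\theta^2(\beta^2+\beta'^2)+\theta^4(\eta^2+\eta'^2),$$

where

$$\begin{aligned}\psi_0&:=\eta^2+\eta'^2+(\alpha-1)^2+(\alpha'-2)^2,\\ h_\theta&:=\frac{\sin2\theta}{2\theta}\big(\alpha+\alpha'-\theta^2(\eta+\eta')\big)-(\beta+\beta')\cos2\theta.\end{aligned}$$

The scaled objective has the value 5 at the origin, so its minimizers remain bounded as $\theta\to0$. At any fixed feasible point with $\beta'=2\beta$ and $\alpha+\alpha'=3\beta$, it tends to $\psi_0$. Hence, along a subsequence, the minimizers converge to a minimizer of $\psi_0$ subject to feasibility and these two equations.

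The point $(\alpha,\alpha',\beta,\beta',\eta,\eta')=\frac12(1,2,1,2,1,2)$ gives $\psi_0=5/2$, whereas $\beta=0$ forces $\psi_0\ge5$. So the limit has $\beta,\alpha,\alpha'>0$, and optimality gives $\eta=\beta^2/\alpha$ and $\eta'=4\beta^2/\alpha'$.

Substitute these expressions into $\psi_0$ and keep $\beta$ fixed. At $(\alpha,\alpha')=(\beta,2\beta)$, the derivative in the feasible direction $(1,-1)$ equals

$$-2\beta+4\beta+2(\beta-1)-2(2\beta-2)=2\ne0.$$

The limit therefore has $\alpha'\ne2\alpha$. Consequently,

$$\frac{(O^\top u^+v^+O)_{12}}{\tau^2\theta}\to\beta(2\alpha-\alpha')\ne0.$$

On the other hand, $\|w^+\|\lesssim\tau$ and Lemma 3.2(b) imply $\|u^+v^+\|\lesssim\tau\|\varphi(w^+)\|$. Along the subsequence, we conclude that $\|T(z)\|\le3\tau\theta\lesssim\|T(z^+)\|$. ∎

## 7. Final remarks

Matching the regularization parameter to a spectral gap gives Q-quadratic convergence under the assumption of [11]. Under the corresponding rank condition, it gives the same rate for second-order and semidefinite cones. The method uses an arbitrary element of Clarke's Jacobian and one convex subproblem per iteration, and it needs no problem-dependent constants.

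Some limits should be kept in mind. Theorem 5.1 concerns the rule (2.2), (3.2) and makes no claim for $\lambda=\|T(z)\|^{4/3}$. Its quadratic rate is asymptotic, with a constant that may depend on the sequence. Theorem 6.2 and Example 6.3 concern uniform estimates for a single step and do not exclude fast convergence of particular sequences. Finally, our proofs use matrix representations, so they do not cover the exceptional 27-dimensional symmetric cone.
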